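# Posterior Consistency of Bayesian Model Averaging in Causal Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gIVBMA procedure of Steiner and Steel averages over all ways of using a set of variables as instruments and covariates. Its consistency theorem concerns conditional Bayes factors, evaluated at the true degree of endogeneity. We determine when the joint posterior over models is consistent. Under the default priors, this happens if and only if the valid instruments form a plurality and none of them is indispensable for identification. We also characterise the priors for which these two conditions suffice. For a fixed $g$ in the outcome equation, the criterion is $g\log n/n\to\infty$. If $g\to\infty$ but $g=o(n/\log n)$, the posterior of the treatment effect concentrates at zero, whatever the true effect. If $g/n\to\infty$, plurality alone is necessary and sufficient. These results allow any number of treatments and require only fourth moments. We extend the result for the default priors to latent Gaussian models, where Poisson-log-normal treatments give consistency without any valid instrument.

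## 1 Introduction

An instrumental variable (IV) analysis is only as credible as its instruments, and the analyst seldom knows which candidates affect the outcome directly. Steiner and Steel (2025), building on Karl and Lenkoski (2012), leave this decision to Bayesian model averaging. Their gIVBMA procedure lets each candidate enter the outcome equation, the treatment equation, both or neither. It places $g$-priors with scales $g_L$ and $g_M$ on the two sets of coefficients. For fixed scales, their Theorem 1 states that the conditional Bayes factors used by the Gibbs sampler are consistent if and only if $g_L,g_M\to\infty$.

That theorem leaves the behaviour of the posterior open. Its proof sets the conditioning parameters, including the residual covariance matrix, to their true values. Once that matrix is known, the treatment effect is identified without instruments. The posterior has to average over the matrix, and so has to choose between observationally equivalent models with different treatment effects.

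We obtain the following results for the joint posterior.

- For the default priors, we find the exact order of every model probability that does not vanish faster than all powers of $n$. This gives a necessary and sufficient condition for consistency. In particular, Gaussian gIVBMA is subject to the plurality rule, contrary to the suggestion of Steiner and Steel.
- We give necessary and sufficient conditions on a fixed or random $g_L$. The threshold for fixed $g_L$ is $n/\log n$. Taking $g_L/n\to\infty$ gives consistency on a strictly larger set of distributions than the default priors do.
- In regular latent Gaussian models, the conditions on the instruments involve only the Gaussian treatments. We verify regularity for every combination of Gaussian and Poisson-log-normal variables.

The closest Bayesian result on invalid instruments is that of Goh and Yu (2020). They prove selection consistency for a pseudo-posterior with one treatment, using a model prior that forces a majority of the instruments to be valid. We treat the likelihood-based posterior, several treatments and an unrestricted model space. Consistency of $g$-priors in ordinary regression is studied by Fernández et al. (2001) and Liang et al. (2008).

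The plurality rule comes from the classical literature. See Kang et al. (2016) and Guo et al. (2018), Lin et al. (2024) for its relation to sparsity, and Mei et al. (2026) for the version with several treatments used here. Andrews (1999) and Chib et al. (2018) show that information criteria and marginal likelihoods favour the correct model with the most overidentifying restrictions. Our model space contains under-identified models, so a rank replaces their parameter count, in the spirit of Watanabe (2009). The lasting influence of the prior in unidentified models is familiar (Poirier, 1998). To our knowledge, the thresholds it creates here are new.

Sections 2 and 3 set out the model and the prior. Section 4 contains the Gaussian results, Section 5 the non-Gaussian extension, and Section 6 the conclusion. All proofs are in the Supplementary Material below.

## 2 The sampling model

### 2.1 Model specification

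There are $n$ observations of an outcome $y$, of $l$ treatments $X$ and of $p$ candidate variables $Z$, with $l$ and $p$ fixed. Let $\iota$ be a column of ones and $V=[\iota:Z]$. The model is

$$y=Vb+X\tau+\epsilon,\qquad X=V\Lambda+H. \tag{1}$$

Here $b=(\alpha,\beta^\top)^\top$, and $\Delta$ denotes $\Lambda$ without its intercept row. The likelihood treats the rows of $[\epsilon:H]$ as independent $N(0,\Sigma)$ vectors. We parameterise $\Sigma$ by $\Omega=\Sigma_{xx}$, $a=\Sigma_{xx}^{-1}\Sigma_{yx}^\top$ and $s=\sigma_{yy}-a^\top\Omega a$, so that

$$y\mid X\sim N\big(Vb+X\tau+(X-V\Lambda)a,\ sI_n\big).$$

A model is a pair $L,M\subseteq\{1,\dots,p\}$. It sets $\beta_j=0$ for $j\notin L$ and the row $\Delta_j=0$ for $j\notin M$. Throughout, $S$ denotes the complement of $L$. Stars mark true values, with $L^*=\{j:\beta_j^*\ne0\}$ and $M^*=\{j:\Delta_j^*\neq0\}$.

**Assumption 1.** The rows $(Z_i,\epsilon_i,H_i)$ are i.i.d. with finite fourth moments, and $E[V_i^\top(\epsilon_i,H_i)]=0$. The matrices $\Phi=E[V_i^\top V_i]$ and $\Sigma^*=\operatorname{var}(\epsilon_i,H_i)$ are positive definite, and $\Delta^*$ has rank $l$.

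The true errors may therefore be non-Gaussian and heteroskedastic.

### 2.2 Identification

Let $\gamma^*=b^*+\Lambda^*\tau^*$ be the reduced-form coefficient of $y$ on $V$. For $t\in\mathbb R^l$, put

$$S(t)=\{j\in\{1,\dots,p\}:\gamma_j^*=\Delta_j^*t\},$$

so that $S(\tau^*)=S^*$. Replacing $(\tau^*,b^*,a^*)$ by $(t,\ \gamma^*-\Lambda^*t,\ \tau^*+a^*-t)$ leaves the likelihood unchanged and makes the variables in $S(t)$ appear valid.

We call $S$ *compatible*, with *solution* $t$, if $S\subseteq S(t)$. Its rank and its degree of overidentification are

$$r(S)=\operatorname{rank}\Delta_S^*,\qquad o(S)=|S|-r(S).$$

Two conditions on the true parameter will be used.

- **(P) Plurality:** $|S^*|>|S(t)|$ for every $t\neq\tau^*$.
- **(R) Redundancy:** $r(S^*\setminus\{j\})=l$ for every $j\in S^*$.

For $l=1$, they jointly say that there are at least two valid and relevant instruments, and that these outnumber each group of invalid ones sharing a ratio $\beta_j^*/\Delta_j^*$.

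**Lemma 1.** *(i) Under (P), $r(S^*)=l$, and every compatible $S\ne S^*$ satisfies $|S|<|S^*|$ and $o(S)\le o(S^*)$. (ii) The set $S^*$ is the unique maximiser of $o$ among compatible sets if and only if (P) and (R) hold.*

*Proof.* See Section S.2.1.

## 3 Prior specification

We use the priors of Steiner and Steel (2025). With $U_L=[\iota:X:Z_L]$, $V_M=[\iota:Z_M]$ and $\rho_L=(\alpha,\tau^\top,\beta_L^\top)^\top$, these are

$$\rho_L\sim N\big(0,\ g_Ls(U_L^\top U_L)^{-1}\big),\qquad \Lambda_M\sim MN\big(0,\ g_M(V_M^\top V_M)^{-1},\ \Omega\big), \tag{2}$$

where $MN$ is the matrix normal distribution.

The pair $(s,\Omega)$ may have any fixed, continuous, positive probability density. Given this pair, $a$ is either $N(0,sI_l)$ or $N(0,\omega_aI_l)$ for a constant $\omega_a>0$. This covers both their inverse Wishart and their Cholesky-based prior, with or without their hyperprior on the degrees of freedom. Each model has a fixed positive prior probability. The scales $g_L$ and $g_M$ are independent of each other, of $\Sigma$ and of the model.

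**Assumption 2.** There is a constant $B$ such that, for large $n$, each of $g_L$ and $g_M$ is either

- fixed, with $g\le n^B$ and $g\to\infty$, or
- random, with a hyperprior that gives mass at least $n^{-B}$ to $[n/\log n,\ n^B]$.

Some upper bound is needed even for conditional Bayes factors: with $g_L=e^{n^2}$, they favour dropping a variable with a nonzero coefficient.

We say that $g$ is of *unit-information type* if, for large $n$, $g=nu$ and the law of $u>0$ does not depend on $n$. The two gIVBMA defaults are of this type. They are the BRIC prior, for which $u=1$, and the hyper-$g/n$ prior.

## 4 Model selection consistency of gIVBMA

Write $\Pi(\cdot\mid\mathcal D)$ for the posterior. We call gIVBMA *posterior consistent* if $\Pi(L^*,M^*\mid\mathcal D)\to1$ in probability. The notation $x_n\asymp_Py_n$ means that $x_n/y_n$ and $y_n/x_n$ are bounded in probability.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $g_L$ is random, suppose also that $\gamma^*\neq0$.*

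*(a) Let $g_L$ and $g_M$ be of unit-information type, and let $\bar o$ be the largest value of $o$ on compatible sets. If $S$ is compatible and $M\supseteq M^*$, then*

$$\Pi(L,M\mid\mathcal D)\asymp_P n^{-\{\bar o-o(S)+l|M\setminus M^*|\}/2}. \tag{3}$$

*Every other model has probability $O_P(n^{-k})$ for all $k$. Hence gIVBMA is posterior consistent if and only if (P) and (R) hold, and then $1-\Pi(L^*,M^*\mid\mathcal D)\asymp_Pn^{-1/2}$.*

*(b) Let $g_L$ be fixed with $g_L/n\to\infty$. Then gIVBMA is posterior consistent if and only if (P) holds.*

*(c) Let $g_L$ be fixed with $g_L\log n/n\to0$. Then $\Pi(|\tau|>\varepsilon\mid\mathcal D)\to0$ in probability for every $\varepsilon>0$. If $\tau^*\neq0$ and $r(S^*)=l$, then also $\Pi(L^*,M^*\mid\mathcal D)\to0$ in probability.*

*Proof.* See Section S.2.3.

In the consistent cases, the posterior of $\tau$ concentrates at $\tau^*$; see (S.9). In the consistent case of (a), it is within $O_P(n^{-1/2})$ in total variation of the posterior given the true model. By (c), the choice $g_L=\sqrt n$, which meets the condition of Steiner and Steel, erases the treatment effect even when all instruments are valid and strong.

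Part (a) applies to the simulation in Section 6.1 of Steiner and Steel (2025), where four instruments are valid and six invalid ones share a common ratio. These two sets have $o=3$ and $o=5$. As $n$ grows, the true model has probability of order $1/n$, and the posterior concentrates on the model that interchanges the two groups.

The next theorem characterises the priors for which (P) and (R) suffice. Let $\mu_n$ be the prior of $g_L$, possibly a point mass, and define

$$\Psi_n(c,d)=\int(1+g)^{-d/2}\exp\Big(-\frac{cn}{1+g}\Big)\,\mu_n(dg).$$

**Theorem 2.** *Let $p\ge l+2$ and let Assumption 2 hold. Consider all distributions satisfying Assumption 1, (P) and (R), with $\gamma^*\ne0$ if $g_L$ is random. Then gIVBMA is posterior consistent at every one of them if and only if*

- *for fixed $g_L$, we have $g_L\log n/n\to\infty$;*
- *for random $g_L$, we have*

$$\frac{\Psi_n(c',p+1)}{\Psi_n(c,p)}\to0\qquad\text{for all }c,c'>0. \tag{4}$$

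*The conditions remain necessary if only Gaussian distributions are considered.*

*Proof.* See Section S.2.4.

Theorem 2 allows a fixed $g_M$ to diverge arbitrarily slowly. The hyper-$g$ prior, with density proportional to $(1+g)^{-a_0/2}$ and $a_0>2$, has $\Psi_n(c,d)\asymp n^{1-(d+a_0)/2}$. It therefore satisfies (4), although it violates the integral condition of Steiner and Steel when $a_0>3$.

## 5 Non-Gaussian models

The latent Gaussian version of gIVBMA uses the construction of Steel and Zens (2024). Let $Q=V\Lambda+H$, where the rows of $H$ are $N(0,\Omega)$ and independent of $Z$. Divide the treatments into sets $\mathcal G$ and $\mathcal N$. For $j\in\mathcal G$, we observe $X_{ij}=Q_{ij}$. For $j\in\mathcal N$, the $X_{ij}$ are drawn independently from distributions indexed by $Q_{ij}$.

The latent outcome is $q=Vb+X\tau+Ha+\sqrt s\,e$, with independent standard normal errors $e$. The observed $y_i$ either equals $q_i$ or is drawn from a distribution indexed by $q_i$. A *Poisson-log-normal* variable is Poisson with mean equal to the exponential of its latent variable. The prior is that of Section 3, and any dispersion parameters have an independent, continuous, positive prior density.

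In this section, put $\gamma=b+\Lambda_{\mathcal G}\tau_{\mathcal G}$, $\theta_{\mathcal G}=a_{\mathcal G}+\tau_{\mathcal G}$ and $\theta_{\mathcal N}=a_{\mathcal N}$, where these subscripts select treatments. Then

$$q=V\gamma+X_{\mathcal N}\tau_{\mathcal N}+H\theta+\sqrt s\,e. \tag{5}$$

For a given law of $Z_i$, the law $P_\vartheta$ of one observation depends only on $\vartheta$, which collects $(\Lambda,\Omega,\gamma,\tau_{\mathcal N},\theta,s)$ and the dispersion parameters. We call the model *regular at $\vartheta^*$* if there are $c,C>0$ such that

1. some bounded vector-valued function $\psi$ satisfies $|E_\vartheta\psi-E_{\vartheta^*}\psi|\ge c\min(|\vartheta-\vartheta^*|,1)$ for all $\vartheta$;
2. $\mathrm{KL}(P_{\vartheta^*},P_\vartheta)\le C|\vartheta-\vartheta^*|^2$ near $\vartheta^*$.

Define compatibility, $r$, $o$, (P) and (R) as in Section 2.2, with $\Delta^*_{\mathcal G}$, $\tau^*_{\mathcal G}$ and $|\mathcal G|$ in place of $\Delta^*$, $\tau^*$ and $l$.

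**Theorem 3.** *Let the data be i.i.d. from this model, and let $(V_i,X_i)$ have a finite, positive definite second-moment matrix. Suppose that $\Delta^*_{\mathcal G}$ has full column rank, $\Lambda^*\ne0$ and $(\gamma^*,\tau^*_{\mathcal N})\neq0$. Let $g_L$ and $g_M$ be of unit-information type.*

*(a) If the model is regular at $\vartheta^*$, then (3) holds for compatible $S$ and $M\supseteq M^*$, with $l$ still the total number of treatments. Every other model has probability $O_P(n^{-k})$ for all $k$. Hence gIVBMA is posterior consistent if and only if (P) and (R) hold. If $\mathcal G=\emptyset$, it is always posterior consistent.*

*(b) The model is regular at $\vartheta^*$ if the outcome and each treatment are Gaussian or Poisson-log-normal, and $Ee^{c|Z_i|}<\infty$ for all $c$.*

*Proof.* See Section S.2.5.

Consistency without valid instruments is an instance of identification through the parametric form, as in Heckman (1978). The model assumes that the variation of $X_{ij}$ given $Q_{ij}$ is unconfounded, and this variation plays the role of an instrument.

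## 6 Conclusion

Under its default priors, Gaussian gIVBMA selects the compatible models with the highest degree of overidentification. It recovers the true model exactly under plurality and redundancy. A slightly larger scale, such as $g_L=n\log n$, removes the need for redundancy. A scale of smaller order than $n/\log n$ drives the posterior of the effect to zero.

The results are pointwise in the true parameter and keep $p$ fixed. For random $g_L$, we have not treated the point $\gamma^*=0$. Regularity of other latent families, including the Beta-logistic, remains to be verified.

## References

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67, 543–564.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *JASA*, 113, 1656–1668.

Fernández, C., Ley, E. and Steel, M. F. J. (2001). Benchmark priors for Bayesian model averaging. *J. Econometrics*, 100, 381–427.

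Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28, 500–531.

Goh, G. and Yu, J. (2020). Bayesian causal inference with some invalid instrumental variables. arXiv:2006.07663.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B*, 80, 793–815.

Heckman, J. J. (1978). Dummy endogenous variables in a simultaneous equation system. *Econometrica*, 46, 931–959.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 111, 132–144.

Karl, A. and Lenkoski, A. (2012). Instrumental variable Bayesian model averaging via conditional Bayes factors. arXiv:1202.5846.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *JASA*, 103, 410–423.

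Lin, Y., Windmeijer, F., Song, X. and Fan, Q. (2024). On the instrumental variable estimation with many weak and invalid instruments. *JRSS B*, 86. arXiv:2207.03035.

Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Poirier, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory*, 14, 483–509.

Steel, M. F. J. and Zens, G. (2024). Model uncertainty in latent Gaussian models with univariate link function. arXiv:2406.17318.

Steiner, G. and Steel, M. (2025). Bayesian model averaging in causal instrumental variable models. arXiv:2504.13520.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

# Supplementary Material

## S.1 Notation

Write $g=g_L$, $h=g_M$, $\kappa=h/(1+h)$, $d_L=|L|+l+1$ and $|x|_A^2=x^\top Ax$. In the Gaussian case, put $\theta^*=\tau^*+a^*$ and

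$$\chi(t)=|\gamma^*|_\Phi^2+|t|^2_{\Omega^*}.$$

Let $P_V,P_M,P_L,P_W$ be the projections onto the columns of $V$, $V_M$, $U_L$ and $W=[V:X]$.

The letters $c,C$ denote positive constants, and $K\ge1$ denotes a random variable bounded in probability. They may change from line to line, but never depend on variables of integration. Bounds involving the data hold with probability tending to one.

We use the following least squares quantities.

- $\hat\gamma$, $\hat\Lambda$ and $\hat\Lambda_M$ are the coefficients of $y$ on $V$, of $X$ on $V$, and of $X$ on $V_M$ (padded with zero rows).
- $\hat\theta$ is the coefficient of $X$ when $y$ is regressed on $W$.
- $n\hat s=y^\top(I-P_W)y$ and $n\hat\Omega=X^\top(I-P_V)X$.

By Assumption 1 and the central limit theorem, $\hat\gamma,\hat\Lambda,\hat\theta,\hat s,\hat\Omega$ and $V^\top V/n$ are within $O_P(n^{-1/2})$ of $\gamma^*,\Lambda^*,\theta^*,s^*,\Omega^*$ and $\Phi$. Likewise, $\hat\Lambda_M=\Lambda^*+O_P(n^{-1/2})$ for $M\supseteq M^*$. The matrix $W^\top W/n$ has a positive definite limit.

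## S.2 Derivations and proofs

### S.2.1 Proof of Lemma 1

Adding an index to a set never lowers $o$. If the new row of $\Delta^*$ lies outside the span of the existing rows, the addition preserves both $o$ and compatibility. Since $\Delta^*$ has rank $l$, every compatible $S$ extends to a compatible $S'$ with $r(S')=l$ and $o(S')=o(S)$.

Assume (P). If $r(S^*)<l$, then $S(\tau^*+v)\supseteq S^*$ for some $v\ne0$, a contradiction. A compatible set other than $S^*$ is either a proper subset of $S^*$ or lies in some $S(t)$ with $t\neq\tau^*$. It therefore has fewer elements than $S^*$. Hence $o(S)=|S'|-l\le o(S^*)$, with equality only if $S'=S^*$. This proves (i).

If (R) also holds and $S\subsetneq S^*$, then $o(S)\le o(S^*\setminus\{j\})=o(S^*)-1$ for $j\in S^*\setminus S$. Thus $S^*$ is the unique maximiser.

Conversely, let $S^*$ be the unique maximiser. It equals its own extension, so $r(S^*)=l$. For $t\ne\tau^*$, it follows that $S(t)\ne S^*$, and so $|S(t)|-l\le o(S(t))<|S^*|-l$. This is (P). The inequalities $o(S^*\setminus\{j\})<o(S^*)$ give (R). ∎

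### S.2.2 The marginal likelihoods

**An exact formula.** Let $m(L,M)$ be the marginal likelihood divided by the maximised likelihood of the full model. Integrating out $\Lambda_M$ gives $X\sim MN(0,I+hP_M,\Omega)$. Given $X$, $\Sigma$ and $h$,

$$V_M\Lambda_Ma\sim N\big(\kappa P_MXa,\ \kappa(a^\top\Omega a)P_M\big).$$

Integrating out $\rho_L$ as well shows that $w=y-Xa+\kappa P_MXa$ is conditionally $N(0,sD)$, where

$$D=I+gP_L+\kappa\zeta P_M,\qquad \zeta=a^\top\Omega a/s.$$

The matrix $D$ acts as the identity on the orthogonal complement of $W$. Put $v=P_Ww$. Then

$$m(L,M)=\int f_0\,f_X\,f_y\ d\Pi(a,s,\Omega,g,h), \tag{S.1}$$

where the integral is over the prior and

$$\begin{aligned}
f_0&=\exp\Big\{-\frac n2\sum_x(x-1-\log x)\Big\},\\
f_X&=(1+h)^{-l(|M|+1)/2}\exp\Big\{-\tfrac12\operatorname{tr}\big[\Omega^{-1}X^\top(P_V-\kappa P_M)X\big]\Big\},\\
f_y&=(\det D)^{-1/2}\exp\{-v^\top D^{-1}v/(2s)\}.
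\end{aligned}$$

In $f_0$, the variable $x$ runs over $\hat s/s$ and the eigenvalues of $\Omega^{-1}\hat\Omega$. All three factors are at most one.

**Localisation.** For a constant $T\ge1$, let

$$\mathcal A=\{s^*/2\le s\le2s^*,\ \ \Omega^*/2\preceq\Omega\preceq2\Omega^*,\ \ h>T\}.$$

If the restriction on $s$ or $\Omega$ fails, then $f_0\le e^{-cn}$. Suppose both hold, and write

$$P_V-\kappa P_M=\frac{P_V}{1+h}+\kappa(P_V-P_M).$$

The first term gives $f_X\le e^{-cn}$ when $h\le T$, because $\Lambda^*\neq0$. The second gives the same bound when $h>T$ and $M\not\supseteq M^*$. Since the prior is proper, the complement of $\mathcal A$ contributes at most $e^{-cn}$ to (S.1), and $m(L,M)\le e^{-cn}$ for $M\not\supseteq M^*$.

From now on, let $M\supseteq M^*$. Then $X^\top(P_V-P_M)X\preceq H^\top P_VH=O_P(1)$. Uniformly on $\mathcal A$,

$$f_X\asymp_P\bar f_M:=(1+h)^{-l(|M|+1)/2}\exp\Big\{-\frac{\operatorname{tr}(\Omega^{-1}X^\top P_VX)}{2(1+h)}\Big\}.$$

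Define $R_n(M)=\int_{\mathcal A}f_0\bar f_M\,d\Pi$. We claim that

$$\log R_n(M^*)=o_P(n),\qquad R_n(M)/R_n(M^*)\to0\ \text{ in probability for }M\supsetneq M^*. \tag{S.2}$$

For any $\varepsilon>0$, we have $f_0\ge e^{-\varepsilon n}$ on a fixed neighbourhood of $(s^*,\Omega^*)$. By Assumption 2, $h$ has prior mass at least $n^{-B}$ on an interval $[h_n,n^B]$ with $h_n\to\infty$. This proves the first claim.

For the second, fix $T'>T$. The region $h\le T'$ contributes at most $e^{-cn}$ to $R_n(M)$. The rest contributes at most $(1+T')^{-l/2}R_n(M^*)$, and $T'$ is arbitrary.

**Bounds on the outcome factor.** Put $A=|v|^2$ and $A_L=|(P_W-P_L)v|^2$. Since $I+gP_L\preceq D\preceq I+gP_L+\zeta P_W$, we have

$$(1+g)^{d_L}\le\det D\le(1+g)^{d_L}(1+\zeta)^{p+l+1}, \tag{S.3}$$

$$\frac{A-A_L}{1+g+\zeta}+\frac{A_L}{1+\zeta}\ \le\ v^\top D^{-1}v\ \le\ \frac A{1+g}+A_L. \tag{S.4}$$

The left side of (S.4) is at least $A/(1+g+\zeta)$ and at least $A_L/(1+\zeta)$. On $\mathcal A$, we have $1+\zeta\asymp1+|a|^2$.

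The vector $v$ equals $V(\hat\gamma-\hat\Lambda\hat\theta+\kappa\hat\Lambda_Ma)+X(\hat\theta-a)$. Splitting $X$ into $P_VX$ and its residual gives

$$A/n=|\hat\gamma-(\hat\Lambda-\kappa\hat\Lambda_M)a|^2_{V^\top V/n}+|\hat\theta-a|^2_{\hat\Omega}.$$

This is a quadratic in $a$ whose coefficients differ from those of $\chi(\theta^*-a)$ by $O(1/T)+o_P(1)$. Given $\delta>0$, a sufficiently large $T$ therefore ensures

$$|A/n-\chi(\theta^*-a)|\le\delta(1+|a|^2)\quad\text{for all }a. \tag{S.5}$$

The quantity $A_L$ is the squared distance from $v$ to the span of $U_L$. Since $W^\top W/n$ has a positive definite limit, $A_L$ is within constant factors of $n|(\hat\gamma-\hat\Lambda\hat\theta+\kappa\hat\Lambda_Ma)_S|^2$. With $z(a)=\gamma_S^*-\Delta_S^*(\theta^*-\kappa a)$, it follows that

$$cn|z(a)|^2-K(1+|a|^2)\le A_L\le Cn|z(a)|^2+K(1+|a|^2). \tag{S.6}$$

If $S$ has a solution $t$, then $z(a)=\kappa\Delta_S^*(a-a_\kappa)$, where $a_\kappa=(\theta^*-t)/\kappa$.

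Let $J=\int f_y\,\Pi(da\mid s)$ and $r=r(S)$.

**Lemma 2.** *Fix $\eta>0$ and, for each compatible $S$, a solution $t$. For sufficiently large $T$, the following hold uniformly over $\mathcal A$, $M\supseteq M^*$ and $g>0$.*

*(i) If $S$ is incompatible, then $J\le Ke^{-c\sqrt n}$. If it is compatible, then*

$$J\le Kn^{-r/2}(1+g)^{-d_L/2}e^{-c_1n/(1+g)},$$

*where $c_1>0$ if $\gamma^*\ne0$, and $c_1=0$ otherwise.*

*(ii) If $S$ is compatible, then*

$$J\ge K^{-1}n^{-r/2}(1+g)^{-d_L/2}\exp\Big\{-\frac{n(\chi(t)+\eta)}{2s(1+g)}\Big\}.$$

*(iii) Let $S$ be compatible with $r=l$, and fix $\delta>0$. The region $|a-a_\kappa|>\delta$ contributes at most $Ke^{-cn}$ to $J$. For $g\ge\sqrt n$, the contribution of the remaining region is*

$$\asymp_Pn^{-l/2}(1+g)^{-d_L/2}\exp\Big\{-\frac{n\chi_\kappa}{2s(1+g)}\Big\},$$

*where $\chi_\kappa=|\gamma^*-(1-\kappa)\Lambda^*a_\kappa|^2_\Phi+|\theta^*-a_\kappa|^2_{\Omega^*}$ does not depend on $M$.*

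*Proof.* (i) If $\gamma^*\ne0$, then $\chi(\theta^*-a)\ge c(1+|a|^2)$. By (S.5), $A/(1+g+\zeta)\ge cn/(1+g)$. Average the two lower bounds stated after (S.4), and use (S.3) and (S.6). Since the prior density of $a$ is at most $Ce^{-c|a|^2}$, it remains to prove the following bound for $x=n$:

$$\int\exp\Big\{-\frac{cx|z(a)|^2}{1+|a|^2}-c|a|^2\Big\}\,da\le\begin{cases}Cx^{-r/2}&\text{if }z\text{ has a zero},\\ Ce^{-c'\sqrt x}&\text{otherwise}.\end{cases} \tag{S.7}$$

By the inequality of arithmetic and geometric means, the integrand is at most $C\exp\{-c\sqrt x\,|z(a)|-c|a|^2/2\}$. In the first case, integrate separately over the $r$-dimensional row space of $\Delta_S^*$ and its orthogonal complement. In the second, $|z|$ is bounded away from zero. The constants are uniform because $\kappa\in[1/2,1]$.

(ii) Restrict the integral to $\{|a-a_\kappa|\le\delta,\ |z(a)|\le n^{-1/2}\}$, which has prior mass at least $cn^{-r/2}$. On this set, $\zeta\le C$ and $A_L\le K$. For small $\delta$ and large $T$, (S.5) gives $A\le n(\chi(t)+\eta)$. Now apply the upper bounds in (S.3) and (S.4).

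(iii) For $|a-a_\kappa|>\delta$, full rank gives $|z(a)|^2\ge c(1+|a|^2)$. Hence $f_y\le Ke^{-cn}$.

On the remaining region, $\zeta\le C$ and $A\le Kn$. Put $x=\sqrt n\,|a-a_\kappa|$. The formula for $A$ and (S.6) give

$$|A-n\chi_\kappa|\le K\sqrt n\,(1+x),\qquad cx^2-K\le A_L\le Cx^2+K.$$

For $g\ge\sqrt n$, the left side of (S.4) is at least $A/(1+g)-A\zeta/(1+g)^2+cA_L$, and $A\zeta/(1+g)^2\le K$. Thus

$$cx^2-K(1+x)\le v^\top D^{-1}v-\frac{n\chi_\kappa}{1+g}\le Cx^2+K(1+x).$$

Integration over $a$ produces the factor $n^{-l/2}$ in both directions. ∎

**Consequences.** Call a term *negligible* if it is $O_P(R_n(M^*)e^{-c\sqrt n})$ for some $c>0$. By (S.2), terms of size $Ke^{-cn}$ are negligible. So is $m(L,M)$ whenever $S$ is incompatible or $M\not\supseteq M^*$. For the other models, Lemma 2 gives, with $c_2=(\chi(t)+\eta)/s^*$,

$$K^{-1}R_n(M)n^{-r/2}\Psi_n(c_2,d_L)\le m(L,M)\le KR_n(M)n^{-r/2}\Psi_n(c_1,d_L)+\text{negligible}. \tag{S.8}$$

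If $g$ is random, or fixed and at least a constant times $n/\log n$, Assumption 2 gives $\Psi_n(c,d)\ge n^{-C}$. Negligible terms then carry posterior mass $O_P(n^{-k})$ for every $k$.

In all cases, Assumption 2 gives $\log\Psi_n(c,d)=o(n)$. Hence $\log m(L^*,M^*)=o_P(n)$, and any region contributing at most $Ke^{-cn}$ has vanishing posterior mass.

Before the coefficients are integrated out, the normalised likelihood is at most

$$f_0\exp\{-n|\hat\theta-\tau-a|^2_{\hat\Omega}/(2s)\}.$$

This follows by projecting the outcome residual with $P_W-P_V$. The posterior of $\tau+a$ therefore concentrates at $\theta^*$. Combine this with the first statement of Lemma 2(iii), taking $T$ large and $\delta$ small. For compatible $S$ with rank $l$ and solution $t$, we obtain

$$\Pi(L,\ |\tau-t|>\varepsilon\mid\mathcal D)\to0\quad\text{in probability, for every }\varepsilon>0. \tag{S.9}$$

### S.2.3 Proof of Theorem 1

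**(a)** For $g=nu$ and $c>0$, bounded convergence gives

$$n^{d/2}\Psi_n(c,d)\to E[u^{-d/2}e^{-c/u}]\in(0,\infty).$$

If $u$ is constant, this also holds for $c=0$. On $\mathcal A$, the trace in $\bar f_M$ lies between $cn$ and $Cn$. The same calculation for $h$ therefore gives

$$R_n(M)\asymp_Pn^{-l|M\setminus M^*|/2}R_n(M^*).$$

Since $|L|+r(S)=p-o(S)$, (S.8) yields (3). Lemma 1(ii) gives the criterion for consistency. Under (P) and (R), every false model has probability $O_P(n^{-1/2})$. The model $(L^*\cup\{j\},M^*)$ with $j\in S^*$ attains this order.

**(b)** Now $\Psi_n(c,d)\asymp g^{-d/2}$ for all $c\ge0$. For compatible $S$ and $M\supseteq M^*$, put $k=|L|-|L^*|$. Then

$$\frac{m(L,M)}{m(L^*,M^*)}\le K\frac{R_n(M)}{R_n(M^*)}\,g^{-k/2}n^{\{r(S^*)-r(S)\}/2}+o_P(1),$$

and the reverse inequality holds with $K^{-1}$ and no remainder.

Under (P), Lemma 1(i) shows that $L\ne L^*$ has $k\ge1$ and $l-r(S)\le k$. The ratio is then at most $K(n/g)^{k/2}+o_P(1)$, which tends to zero. For $L=L^*$ and $M\supsetneq M^*$, use (S.2).

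Suppose (P) fails, and take $M=M^*$. If $r(S^*)<l$, add to $S^*$ an index that raises its rank. The resulting model has ratio of order $(g/n)^{1/2}\to\infty$. If $r(S^*)=l$, some $S(t)\ne S^*$ has at least $|S^*|$ elements, and its ratio is at least $K^{-1}$. Consistency fails in both cases.

**(c)** Fix $\varepsilon>0$ and suppose $x=|a-\theta^*|^2\ge\varepsilon^2$. Then $1+|a|^2$ and $\zeta$ are at most $Cx$. Let $c_0$ be half the smallest eigenvalue of $\Omega^*$. For large $T$, (S.5) gives $A/n\ge\chi(0)+c_0x$. Put $\eta=c_0\varepsilon^2/4$. Since $g\to\infty$, for large $n$ and all such $a$,

$$v^\top D^{-1}v\ge\frac n{1+g}\cdot\frac{\chi(0)+c_0x}{1+Cx/(1+g)}\ge\frac{n(\chi(0)+2\eta)}{1+g}.$$

The full outcome model has $S=\emptyset$ and solution $t=0$. Apply Lemma 2(ii) to it, with the same $M,s,\Omega,h$. For any $L$, the contribution of $|a-\theta^*|\ge\varepsilon$ to $J$ is at most

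$$Kn^C\exp\Big\{-\frac{\eta n}{4s^*(1+g)}\Big\}$$

times the value of $J$ for the full outcome model. This factor tends to zero because $n/(g\log n)\to\infty$.

The posterior of $a$ thus concentrates at $\theta^*$. So does that of $\tau+a$, and hence the posterior of $\tau$ concentrates at zero. The last assertion follows from (S.9) with $L=L^*$. ∎

### S.2.4 Proof of Theorem 2

**Sufficiency.** We may discard negligible terms. Write $d^*=d_{L^*}$. Conditions (P) and (R) imply $|S^*|\ge l+1$, so $d^*\le p$.

First let $L\ne L^*$, with $S$ compatible and $M\supseteq M^*$. By Lemma 1(ii), $d_L-d^*\ge1+l-r$. Therefore

$$n^{(l-r)/2}(1+g)^{-d_L/2}\le(1+g)^{-(d^*+1)/2}\Big(\frac n{1+g}\Big)^{(l-r)/2}. \tag{S.10}$$

For fixed $g$ with $n/g=o(\log n)$, (S.8) and (S.10) give

$$\frac{m(L,M)}{m(L^*,M^*)}\le Kg^{-1/2}(\log n)^{l/2}e^{c_2n/g}+o_P(1)\to0.$$

For random $g$, we have $c_1>0$. Put $c'=\min(c_1/2,c_2)$, with $c_2$ taken for the true model. Since $x^{(l-r)/2}e^{-c_1x/2}$ is bounded on $x\ge0$, the same ratio is at most

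$$K\,\frac{\Psi_n(c',d^*+1)}{\Psi_n(c_2,d^*)}+o_P(1).$$

The fraction is the mean of the decreasing function $(1+g)^{-1/2}e^{(c_2-c')n/(1+g)}$ under the probability measure proportional to $(1+g)^{-d^*/2}e^{-c_2n/(1+g)}\mu_n(dg)$. Raising $d^*$ to $p$ reweights this measure by a nonincreasing function. Two nonincreasing functions of $g$ have nonnegative covariance, so the mean cannot fall. Hence (4) makes the fraction tend to zero.

It remains to treat $L=L^*$ and $M\supsetneq M^*$. The region $g<\sqrt n$ is eventually absent for fixed $g$, and is negligible for random $g$ by Lemma 2(i). On $g\ge\sqrt n$, Lemma 2(iii) gives the same expression for $M$ and for $M^*$. The region $h\le T'$ is negligible for each fixed $T'>T$. Thus

$$\frac{m(L^*,M)}{m(L^*,M^*)}\le K(1+T')^{-l/2}+o_P(1),$$

where $K$ does not depend on $T'$. Letting $T'\to\infty$ proves consistency.

**Necessity.** Let $Z_i$ and $(\epsilon_i,H_i)$ be independent standard Gaussian vectors, and let the intercepts be zero. Write $e_1,\dots,e_l$ for the unit vectors of $\mathbb R^l$. For $\lambda,\delta>0$, set $\tau^*=\lambda e_l$ and choose the other coefficients as follows.

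| Index $j$ | $\Delta_j^*$ | $\beta_j^*$ |
|---|---|---|
| $j\le l$ | $\delta e_j^\top$ | $0$ |
| $j=l+1$ | $\delta(1,\dots,1)$ | $0$ |
| $j=l+2$ | $\delta e_l^\top$ | $-\delta\lambda$ |
| $j>l+2$ | $0$ | $\delta$ |

Then $S^*=\{1,\dots,l+1\}$, and any $l$ of its rows are independent. This gives (R). For $t\ne\tau^*$, the set $S(t)$ contains at most $l-1$ of these indices and possibly $l+2$, which gives (P). Also $d^*=p$ and $0<|\gamma^*|^2\le\delta^2(2\lambda^2+p)$.

The set $S'=\{1,\dots,l-1,l+2\}$ has rank $l$ and solution $t=0$. Its complement $L'$ has $d_{L'}=p+1$. Given $c,c'>0$, choose $\lambda$ with $\lambda^2\ge4c$, and then $\delta$ and $\eta$ with $|\gamma^*|^2+\eta\le c'$. By (S.8),

$$m(L',M^*)\ge K^{-1}R_n(M^*)n^{-l/2}\Psi_n(c',p+1).$$

Suppose $g$ is random, or fixed and at least a constant times $n/\log n$. For the true model, $a_\kappa=0$ and $\chi_\kappa\ge\lambda^2$, while $s\le2$ on $\mathcal A$. Apply Lemma 2(iii) on $g\ge\sqrt n$ and Lemma 2(i) on $g<\sqrt n$. Absorbing negligible terms gives

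$$m(L^*,M^*)\le KR_n(M^*)n^{-l/2}\Psi_n(c,p).$$

Consistency at this distribution therefore forces $\Psi_n(c',p+1)/\Psi_n(c,p)\to0$. This proves that (4) is necessary.

Finally, let $g$ be fixed and suppose $g\log n/n\not\to\infty$. Along a subsequence, this quantity has a finite limit. If the limit is zero, Theorem 1(c) gives inconsistency. If it is positive, the preceding ratio is $(1+g)^{-1/2}e^{(c-c')n/(1+g)}$, which diverges when $c-c'$ is large. ∎

### S.2.5 Proof of Theorem 3

**(a)** We combine bounds on prior mass with the testing method of Ghosal et al. (2000).

*Removing the data from the prior.* With probability tending to one, $U_L^\top U_L/n$ and $V_M^\top V_M/n$ lie between one half and twice their limits. The prior of a given model then lies between $C^{-1}\Pi^-$ and $C\Pi^+$. Here $\Pi^-$ and $\Pi^+$ replace these matrices in (2) by twice and one half their limits, respectively. Both are probability measures that depend neither on $n$ nor on the data.

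*Prior mass.* Change variables from $(\alpha,\beta_L,a)$ to the corresponding entries of $\gamma$ and to $\theta$. The Jacobian is one. The free variables are now $\tau_{\mathcal G}$ and $k_0+l|M|+|L|$ coordinates of $\vartheta$, where $k_0$ does not depend on the model. The other coordinates are $\gamma_S=\Delta_{S\mathcal G}\tau_{\mathcal G}$ and the zero rows of $\Delta$.

Let $B_\varepsilon=\{|\vartheta-\vartheta^*|\le\varepsilon\}$ with $\varepsilon$ small. If $M\not\supseteq M^*$, this set has no prior mass. Otherwise, on $B_\varepsilon$,

$$|\gamma_S^*-\Delta^*_{S\mathcal G}\tau_{\mathcal G}|\le\varepsilon(1+|\tau_{\mathcal G}|).$$

The hypotheses $\Lambda^*\ne0$ and $(\gamma^*,\tau_{\mathcal N}^*)\neq0$ keep $\Lambda_M$ and $\rho_L$ away from zero on $B_\varepsilon$. A normal scale mixture has a bounded density outside any neighbourhood of zero. Since $a_{\mathcal G}=\theta_{\mathcal G}-\tau_{\mathcal G}$, the density of $\Pi^\pm$ on $B_\varepsilon$ is at most $Ce^{-c|\tau_{\mathcal G}|^2}$.

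Apply (S.7) with $x=\varepsilon^{-2}$ to the affine map $\tau_{\mathcal G}\mapsto\gamma_S^*-\Delta^*_{S\mathcal G}\tau_{\mathcal G}$. For incompatible $S$, this gives $\Pi^\pm(B_\varepsilon)\le Ce^{-c/\varepsilon}$. For compatible $S$, it gives the upper bound in

$$\Pi^\pm(B_\varepsilon)\asymp\varepsilon^{k},\qquad k=k_0+l|M|+|L|+r(S). \tag{S.11}$$

For the lower bound, keep $\tau_{\mathcal G}$ within distance one of a solution, with $|\gamma_S^*-\Delta^*_{S\mathcal G}\tau_{\mathcal G}|\le c\varepsilon$. Keep the other free variables within $c\varepsilon$ of their true values. For small $c$, this set lies in $B_\varepsilon$, and the prior densities are bounded below on it.

*Upper bound on the marginal likelihood.* Let $\ell_n(\vartheta)$ be the likelihood ratio of $\vartheta$ against $\vartheta^*$, and put $d(\vartheta)=\min(|\vartheta-\vartheta^*|,1)$. Let $\phi_n$ indicate that the sample mean of $\psi$ is further than $x/\sqrt n$ from $E_{\vartheta^*}\psi$. Chebyshev's inequality gives $E_{\vartheta^*}\phi_n\le C/x^2$. Hoeffding's inequality and the first regularity condition give

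$$E_\vartheta(1-\phi_n)\le C_xe^{-cnd(\vartheta)^2}\quad\text{for all }\vartheta,$$

where $C_x$ absorbs the range in which $d(\vartheta)$ is at most a constant times $x/\sqrt n$. By Fubini's theorem,

$$E_{\vartheta^*}\Big[(1-\phi_n)\int\ell_n\,d\Pi^+\Big]\le C_x\int e^{-cnd(\vartheta)^2}\,d\Pi^+.$$

Sum over shells of width $n^{-1/2}$ and use the bounds on prior mass. The last integral is $O(n^{-k/2})$ for compatible $S$ and $M\supseteq M^*$. For every other model, it vanishes faster than all powers of $n$. Since $x$ is arbitrary, the same orders hold in probability for $\int\ell_n\,d\Pi^+$.

*Lower bound.* For compatible $S$ and $M\supseteq M^*$, let $\bar\Pi$ be $\Pi^-$ conditioned on $B_{n^{-1/2}}$. Jensen's inequality gives

$$\int\ell_n\,d\Pi^-\ge\Pi^-(B_{n^{-1/2}})\exp\int\log\ell_n\,d\bar\Pi.$$

We have $E_{\vartheta^*}(\log\ell_n)_+\le E_{\vartheta^*}\ell_n\le1$. By the second regularity condition, $E_{\vartheta^*}(\log\ell_n)_-\le1+n\,\mathrm{KL}\le C$ on $B_{n^{-1/2}}$. The exponent is therefore $O_P(1)$.

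Up to a factor common to all models, the marginal likelihood is thus $\asymp_Pn^{-k/2}$. This gives (3), and Lemma 1 gives the criterion. If $\mathcal G=\emptyset$, the compatible sets are the subsets of $S^*$ and $o(S)=|S|$, so $S^*$ is the unique maximiser.

**(b)** We work with one observation and drop its index. The complete data $(Z,Q,X,q,y)$ depend on $\vartheta$ only through two Gaussian regressions whose regressors have finite second moments. Their Kullback–Leibler divergence is $O(|\vartheta-\vartheta^*|^2)$. Marginalising cannot increase it, so the second regularity condition holds.

For the first condition, we use the classical identity for a Poisson variable $Y$ with mean $\lambda$:

$$E[(1-u)^Y\mid\lambda]=e^{-u\lambda},\qquad 0\le u\le1. \tag{S.12}$$

*Step 1: linear independence.* Let $F=Vc_0+X_{\mathcal N}c_1+Hc_2$ for constant vectors $c_0,c_1,c_2$. We show that $E_{\vartheta^*}[F\mid Z,X]=0$ forces all three vectors to vanish.

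For a multi-index $k\in\mathbb N^{\mathcal N}$, let $(X)_k$ be the product of the falling factorials of the $X_j$ of orders $k_j$. Then

$$E[(X)_k\mid Q]=e^{Q_{\mathcal N}k},\qquad E[X_j(X)_k\mid Q]=(e^{Q_j}+k_j)e^{Q_{\mathcal N}k}.$$

Weighting by $e^{Q_{\mathcal N}k}$ shifts the mean of $H^\top$ to $\Omega^*_{\cdot\mathcal N}k$. Dividing $E[F(X)_k\mid Z]=0$ by $E[(X)_k\mid Z]$ gives

$$Vc_0+\sum_{j\in\mathcal N}c_{1j}\Big\{E[X_j\mid Z]\,e^{\Omega^*_{j\mathcal N}k}+k_j\Big\}+c_2^\top\Omega^*_{\cdot\mathcal N}k=0.$$

The rows of the positive definite matrix $\Omega^*_{\mathcal N\mathcal N}$ are distinct and nonzero. We can therefore choose $k'$ for which the numbers $\Omega^*_{j\mathcal N}k'$ are distinct and nonzero. Along $k=mk'$, $m=0,1,\dots$, the exponential terms and the sequences $1$ and $m$ are linearly independent. Hence $c_1=0$.

The identity now gives $c_0=0$ and $(\Omega^*c_2)_{\mathcal N}=0$. Since $H_{\mathcal G}$ is a function of $(Z,X)$, we also have $(\Omega^*c_2)_{\mathcal G}=E[H_{\mathcal G}^\top F]=0$. Thus $c_2=0$.

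*Step 2: local separation.* The square root of the complete-data density is continuously differentiable in $\vartheta$, and its Fisher information is finite and continuous. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). For bounded $\psi$, the map $\vartheta\mapsto E_\vartheta\psi$ is therefore differentiable at $\vartheta^*$. Its derivative in a direction $\dot\vartheta$ is $E[\psi(\xi_1+\xi_2)]$, where $\xi_1$ is the score of $Q\mid Z$ and $\xi_2$ is the score of $q\mid Z,Q,X$.

Suppose this derivative vanishes for all bounded functions of $(Z,X,y)$. Since $E[\xi_2\mid Z,Q,X]=0$, we have $E[\xi_1\mid Z,X]=0$. By (S.12),

$$E\Big[\xi_1f(Z,Q_{\mathcal G})\exp\Big(-\sum_{j\in\mathcal N}u_je^{Q_j}\Big)\Big]=0$$

for bounded $f$ and $u\in[0,1]^{\mathcal N}$. Uniqueness of Laplace transforms gives $\xi_1=0$, so $\dot\Lambda=0$ and $\dot\Omega=0$.

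The same argument applied to the outcome gives $E[\xi_2\mid Z,X,q]=0$. Here

$$\xi_2=\frac{Fe}{\sqrt{s^*}}+\frac{\dot s(e^2-1)}{2s^*},\qquad F=V\dot\gamma+X_{\mathcal N}\dot\tau_{\mathcal N}+H\dot\theta.$$

Thus $0=E[\xi_2q\mid Z,X]=E[F\mid Z,X]$, and Step 1 shows that $\dot\gamma,\dot\tau_{\mathcal N},\dot\theta$ vanish. Finally, $0=E[\xi_2q^2]=\dot s$.

No nonzero direction therefore annihilates all these derivatives. As the dimension is finite, finitely many bounded functions have a jointly injective derivative. They satisfy the first regularity condition on a ball around $\vartheta^*$.

*Step 3: global separation.* We show that weak convergence $P_{\vartheta_m}\to P_{\vartheta^*}$ implies $\vartheta_m\to\vartheta^*$. Multiply (S.12) by bounded continuous functions of the other relevant observed variables. The continuity theorem for Laplace transforms then shows that the laws of $(Z,Q)$ and of $(Z,X,q)$ converge weakly to their true laws.

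We use the following fact twice. Suppose $\xi_m$ converges in law to a vector $\xi$ with linearly independent components, and $c_m^\top\xi_m$ is tight. Then $c_m$ is bounded. Otherwise, a subsequential limit $c$ of $c_m/|c_m|$ would satisfy $c^\top\xi=0$ almost surely.

First write $Q=V\Lambda_m+N\Omega_m^{1/2}$ with $N$ standard normal. The fact shows that $(\Lambda_m,\Omega_m)$ is bounded. Every limit point reproduces the true law of $(Z,Q)$, so $(\Lambda_m,\Omega_m)\to(\Lambda^*,\Omega^*)$.

It follows that $(V,X_{\mathcal N},H,e)$ converges to its true law. Its components are linearly independent, by Step 1 and the independence of $e$. The coefficients in (5) are therefore bounded. Every limit point reproduces $E[q\mid Z,X]$ and the variance of $q$. Step 1 then identifies $(\gamma,\tau_{\mathcal N},\theta)$, and the variance identifies $s$. Hence $\vartheta_m\to\vartheta^*$.

Consequently, some weak neighbourhood of $P_{\vartheta^*}$ excludes every $P_\vartheta$ with $\vartheta$ outside the ball of Step 2. We may take this neighbourhood to be defined by finitely many bounded continuous functions. Appending them to the functions of Step 2 gives the first regularity condition for all $\vartheta$. ∎
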